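# Optimal rates for $\ell_2$ regularization with Lipschitz losses when the target lies outside the kernel space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate of convergence of kernel logistic, Huber and quantile regression when the target need not belong to the reproducing kernel Hilbert space (RKHS). This case was left open by the theory of self-concordant losses. Let $\beta\in(0,1]$ be the smoothness of the target and $p$ the capacity exponent of a bounded kernel, and suppose that the risk is curved near the target. We prove that the $\ell_2$-regularized estimator has excess risk $\mathcal O(n^{-\beta/(\beta+p)})$ if $\beta+p\ge1$, and $\mathcal O(n^{-\beta(2-p)/(1+\beta)})$ otherwise. No clipping is needed and no logarithmic factor is lost. The same holds for proximal point iterations and, with a smooth loss, for early-stopped gradient descent. The first rate is minimax optimal. The second cannot be improved by any estimator with values in the RKHS, although for logistic regression clipping recovers the first. Under an embedding condition with exponent $\alpha$, the threshold moves to $\beta+p=\alpha$, and our upper and lower bounds match up to one logarithmic factor.

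## 1 Introduction

Kernel methods are often applied to targets that are rougher than the functions in the kernel space. For least squares, this *non-attainable* case has been studied in detail. Caponnetto and De Vito (2007) obtained optimal rates for targets in the RKHS. Steinwart et al. (2009), Pillaud-Vivien et al. (2018), Lin et al. (2020), Fischer and Steinwart (2020) and Zhang et al. (2023) extended these rates to a range of rougher targets.

A second line of work treats nonquadratic losses through self-concordance (Bach, 2010; Ostrovskii and Bach, 2021). Marteau-Ferey et al. (2019) recovered the least squares rates for $\ell_2$-regularized logistic and smooth Huber regression, assuming that the risk has a minimizer in the RKHS. They conjectured that this assumption can be dropped as long as the regularization bias stays below the Dikin radius, within which the loss is nearly quadratic. Beugnot et al. (2021) studied iterated Tikhonov regularization under the same assumption, and posed its removal as a problem for future work.

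In this article, we solve this problem for scalar Lipschitz losses, with no restriction on the bias. More precisely, let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, let $\mathcal H$ be an RKHS with kernel $k$ and norm $\|\cdot\|$, and consider
$$
\hat f_\lambda=\arg\min_{f\in\mathcal H}\left\{L_n(f)+\lambda\|f\|^2\right\},\qquad L_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)). \tag{1}
$$
Given a target $f^\star$, the excess risk and the approximation error are
$$
\mathcal E(f)=\mathbb E\left[\ell(Y,f(X))-\ell(Y,f^\star(X))\right],\qquad A(\lambda)=\inf_{f\in\mathcal H}\left\{\mathcal E(f)+\lambda\|f\|^2\right\}.
$$
Write $k_x=k(x,\cdot)$ and $\Sigma=\mathbb E[k_X\otimes k_X]$. The *leverage* of a point $x$ is $\langle k_x,(\Sigma+\lambda)^{-1}k_x\rangle$. Its mean is the effective dimension $N(\lambda)$, and we denote its essential supremum by $N_\infty(\lambda)$.

Our first result is the bound
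$$
\mathcal E(\hat f_\lambda)\lesssim A(\lambda)+\max\left(1,\frac{\tau}{\lambda}\right)\frac{N(\tau)}{n}, \tag{2}
$$
valid for every $\lambda>0$ and every $\tau$ such that $n\gtrsim1/\tau$ or $n\gtrsim N_\infty(\tau)\ln n$.

The difficulty is that a Lipschitz loss is curved only near the target. Arguments based on the Dikin radius keep the estimator uniformly close to the target, which requires $A(\lambda)N_\infty(\lambda)\lesssim1$ and $n\gtrsim N(\lambda)N_\infty(\lambda)$. We instead allow the error to have tall spikes. The risk charges a spike through its $L^1$ norm, and we show that the empirical process can recover only a small part of this charge.

Suppose now that $A(\lambda)\lesssim\lambda^\beta$, $N(\lambda)\lesssim\lambda^{-p}$ and $N_\infty(\lambda)\lesssim\lambda^{-\alpha}$. The conjecture above corresponds to $\beta\ge\alpha$. For a general bounded kernel $\alpha=1$, so it covers no $\beta<1$. By contrast, (2) gives the minimax rate whenever $\beta+p>\alpha$. Below this threshold it gives a different exponent, which to our knowledge is new. Our second result shows that no *proper* estimator, meaning one with values in $\mathcal H$, has a better exponent.

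Earlier fast rates for Lipschitz losses deal with spikes in other ways. Steinwart and Christmann (2008, Chapter 7) clip the estimator. Chinot et al. (2020) use a local Bernstein condition, which they verify under a norm equivalence on the function class. For quantile regression with random features, Wang and Feng (2024) report the rate $n^{-\beta/(\beta+p)}$ up to logarithmic factors when $\beta+p\ge1$. They work with an equivalence between excess risk and squared $L^2$ error. Such an equivalence fails for spiky functions, and we do not use it. Gaps between proper and improper learning are known in parametric problems (Hazan et al., 2014; Shamir, 2015; Foster et al., 2018; Mourtada et al., 2022). Here the gap is in the exponent of a nonparametric rate.

Our contributions are the following:

- we prove the oracle inequality (2) for $\ell_2$ regularization, proximal point iterations and gradient descent;
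- we identify the optimal exponent of proper learning for all $0<\beta\le1$ and $0<p\le\alpha\le1$;
- for logistic regression, we also treat unbounded log-odds, and show that clipping is polynomially better than every proper method when $\beta+p<\alpha$.

Section 2 describes the losses and estimators. Section 3 gives the upper and lower bounds, Section 4 specializes to logistic regression, and Section 5 lists some remaining questions. All proofs are in the Appendix.

## 2 Properties of the losses and estimators

We write $P$ for expectation over a fresh copy of $(X,Y)$, $P_n$ for the sample average, and $\|\cdot\|_q$ for the norm of $L^q(P_X)$. Let
$$
\phi(u)=\min(u^2,|u|).
$$

**Assumption (A0).** The space $\mathcal H$ is separable, $k$ is measurable with $k(x,x)\le1$, and $f^\star\in L^2(P_X)$. For every $y$, the function $\ell(y,\cdot)$ is convex and $1$-Lipschitz.

**Assumption (A1).** There is $\kappa\in(0,1]$ such that $\mathcal E(f)\ge\kappa\,P\phi(f-f^\star)$ for all $f\in\mathcal H$.

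Assumption (A1) asks for quadratic growth only near the target. The next proposition verifies it for common losses. Throughout, $\sigma(z)=(1+e^{-z})^{-1}$.

**Proposition 1.** *Suppose that $f^\star(x)$ minimizes the conditional risk given $X=x$. Then (A1) holds in each case of Table 1. Moreover, $\mathcal E(f)\le Q\|f-f^\star\|_2^2$ holds with $Q=1$ in the first two cases, and in the third case whenever the conditional density is at most $2Q$.*

| Loss | $\ell(y,z)$ | Condition | $\kappa$ |
|---|---|---|---|
| Logistic | $\ln(1+e^z)-yz$, $y\in\{0,1\}$ | $\lvert f^\star\rvert\le B$ | $\sigma'(B+1)/2$ |
| Smooth Huber | $\psi(y-z)$, with $\psi(u)=\ln\cosh u$ or $\sqrt{1+u^2}-1$ | $\mathbb P(\lvert Y-f^\star(X)\rvert\le B\mid X)\ge1/2$ | $\psi''(B+1)/4$ |
| Quantile of level $q$ | $\max\{q(y-z),(q-1)(y-z)\}$ | $Y$ has a conditional density that is at least $c$ within distance $h\le1$ of $f^\star(X)$ | $ch/2$ |

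*Table 1: Losses covered by Assumption (A1). The last two allow an unbounded target.*

Our analysis uses only one property of the estimator. We call $\hat f\in\mathcal H$ *$\lambda$-regularized* if
$$
L_n(\hat f)+\lambda\|\hat f-f\|^2\le L_n(f)+\lambda\|f\|^2\quad\text{for all }f\in\mathcal H. \tag{3}
$$
Inequalities of this form are standard in optimization. Paik et al. (2025) develop their statistical use.

**Proposition 2.** *Assume (A0) and let $f_0=0$. For $j=1,\dots,m$, let $f_j$ be obtained from $f_{j-1}$ by one of the following updates:*

*(i) a proximal step, which minimizes $L_n(f)+\|f-f_{j-1}\|^2/(2\gamma_j)$, with $\gamma_j>0$;*

*(ii) a gradient step $f_j=f_{j-1}-\gamma_j\nabla L_n(f_{j-1})$ with $0<\gamma_j\le1$, provided that $\ell(y,\cdot)$ has a $1$-Lipschitz derivative.*

*Then $f_m$ is $\lambda$-regularized with $\lambda=(2\sum_j\gamma_j)^{-1}$.*

The estimator (1) is a single proximal step. Thus (3) covers Tikhonov regularization, its iterated version and early stopping.

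## 3 Excess-risk bounds

### 3.1 An oracle inequality

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (A0) and (A1). Let $n\ge3$, $t\ge1$ and $\lambda,\tau>0$ satisfy*
$$
n\ge\frac{C_0}{\kappa^2}\min\left\{(t+\ln n)N_\infty(\tau),\ \frac t\tau\right\}. \tag{4}
$$
*Then, with probability at least $1-e^{-t}$, every $\lambda$-regularized $\hat f$ satisfies*
$$
\mathcal E(\hat f)\le2A(\lambda)+C_0\max\left(1,\frac\tau\lambda\right)\frac{N(\tau)+t}{\kappa n}. \tag{5}
$$
*If $\mathcal H$ is finite dimensional and $\Sigma$ is invertible, this also holds for $\lambda=\tau=0$, with $t/\tau=\infty$ and $\tau/\lambda=1$.*

We make three remarks. First, taking $\tau=\lambda$ gives the usual bias–variance bound as soon as $n\gtrsim1/\lambda$. The corresponding requirement in Theorem 1 of Marteau-Ferey et al. (2019) is $n\gtrsim N(\lambda)/\lambda$, with the effective dimension defined through the Hessian.

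Second, $\lambda$ may be far smaller than $\tau$. The sample can then miss directions in which $\Sigma$ is much larger than $\lambda$, and the factor $\tau/\lambda$ accounts for this.

Third, for $\lambda=0$ the theorem concerns empirical risk minimization. For $d$ uniformly bounded orthonormal features, $N_\infty(0)=\mathcal O(d)$. The estimation error is then $\mathcal O(d/n)$ once $n\gtrsim d\ln d$, whereas the condition $n\gtrsim N(0)N_\infty(0)$ would require $n\gtrsim d^2$.

### 3.2 Rates of convergence

Let $T$ be the integral operator of $k$ on $L^2(P_X)$. We use the standard source, capacity and embedding conditions.

**Assumption (A2).** There are $Q\ge1$, $0<\beta\le1$ and $0<p\le\alpha\le1$ such that

- $f^\star=T^{\beta/2}g$ with $\|g\|_2^2\le Q$, and $\mathcal E(f)\le Q\|f-f^\star\|_2^2$ for all $f\in\mathcal H$;
- $N(\lambda)\le Q\lambda^{-p}$ and $N_\infty(\lambda)\le Q\lambda^{-\alpha}$ for all $0<\lambda\le1$.

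The value $\beta=1$ corresponds to $f^\star\in\mathcal H$. Since $N_\infty(\lambda)\le1/\lambda$, the last condition always holds with $\alpha=1$. Define
$$
\theta=\begin{cases}\dfrac{\beta}{\beta+p}&\text{if }\beta+p\ge\alpha,\\[3mm]\dfrac{\beta(1+\alpha-p)}{\alpha(1+\beta)}&\text{if }\beta+p\le\alpha,\end{cases}
\qquad
\Lambda_n=\begin{cases}\ln n&\text{if }\beta+p\le\alpha<1,\\1&\text{otherwise.}\end{cases} \tag{6}
$$
The two expressions for $\theta$ agree when $\beta+p=\alpha$.

**Theorem 2.** *Assume (A0)–(A2), fix $t\ge1$, and let $\lambda=(\Lambda_nn^{-\theta})^{1/\beta}$. There are $C$ and $n_0$, depending only on $(\beta,p,\alpha,Q,\kappa,t)$, such that for $n\ge n_0$, with probability at least $1-e^{-t}$, every $\lambda$-regularized $\hat f$ satisfies*
$$
\mathcal E(\hat f)\le C\,\Lambda_n\,n^{-\theta}.
$$

As an example, let $\mathcal H$ be the Sobolev space of order $m>d/2$ on a smooth bounded domain in $\mathbb R^d$, and let $X$ have a density bounded away from zero and infinity. Then $p=\alpha=d/(2m)$, and a target of Sobolev smoothness $s\le m$ has $\beta=s/m$. Theorem 2 gives the rate $n^{-2s/(2s+d)}$ for all $0<s\le m$. The restriction $\beta\ge\alpha$ would allow only $s\ge d/2$.

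### 3.3 Lower bounds

For the lower bounds, the loss must admit a suitable family of label distributions.

**Assumption (A3).** There are distributions $(\mu_z)_{|z|\le1}$ such that $\mathrm{KL}(\mu_z,\mu_{-z})\le2z^2$ and
$$
\kappa\phi(u)\le\int\left[\ell(y,z+u)-\ell(y,z)\right]\mu_z(dy)\le u^2\quad\text{for all }u\in\mathbb R.
$$

This holds for every loss in Table 1 once $\kappa$ is below a constant depending on the loss. For the logistic loss, take $\mu_z$ to be Bernoulli with mean $\sigma(z)$. For the other losses, take a normal distribution of variance one, shifted so that its risk is minimized at $z$.

**Theorem 3.** *Let $k$ be the linear kernel on the unit ball of the sequence space $\ell_2$, and assume (A3). Fix the parameters in (A2). Let $\mathcal P$ be the set of distributions whose conditional risk minimizer $f^\star$ satisfies $\|f^\star\|_\infty\le1$, (A1) and (A2). There is an absolute constant $c>0$ such that the following hold for all large $n$.*

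*(i) Every estimator $\hat f$ satisfies*
$$
\sup_{\mathcal P}\ \mathbb P\left(\mathcal E(\hat f)\ge c\kappa\,n^{-\beta/(\beta+p)}\right)\ge\frac1{16}.
$$

*(ii) If $\beta+p\le\alpha$, every estimator $\hat f$ with values in $\mathcal H$ satisfies*
$$
\sup_{\mathcal P}\ \mathbb P\left(\mathcal E(\hat f)\ge c\kappa\,n^{-\theta}\right)\ge\frac1{16}.
$$

Hence $\theta$ is the optimal exponent of proper learning for all parameter values. For $\alpha=1$, Theorems 2 and 3 match up to constants.

The construction for part (ii) pairs a short feature vector, which is observed often, with a long one, which is often missing from the sample. Fitting the first requires a large coefficient, and this produces a large prediction at the second. Rare points of high leverage are also the obstacle to proper learning in Shamir (2015) and Mourtada et al. (2022).

When $\beta+p<\alpha$, we have $\beta/\alpha<\theta<\beta/(\beta+p)$. The smallest of these is the exponent known for unclipped least squares (Fischer and Steinwart, 2020). For $\alpha=1$ and $\beta=p=1/4$, the three exponents are $0.25$, $0.35$ and $0.5$.

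## 4 Logistic regression

In this section $\ell$ is the logistic loss and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The excess risk $\mathcal E(f)$ is the mean Kullback–Leibler divergence between the Bernoulli distributions with means $\eta(X)$ and $\sigma(f(X))$. This is defined for every $\eta$ with values in $[0,1]$. The kernel is as in (A0).

### 4.1 Unbounded log-odds

The constant $\kappa$ in Table 1 decays exponentially in $B$. For the estimator (1) with $n\lambda\gtrsim1$, no such constant is needed. The covariance operator can also be replaced by the Hessian at the target. Let
$$
H=\mathbb E\left[\eta(X)(1-\eta(X))\,k_X\otimes k_X\right],\qquad N_H(\lambda)=\operatorname{tr}\left[H(H+\lambda)^{-1}\right]\le N(\lambda).
$$

**Theorem 4.** *For every distribution of $(X,Y)$ and every $\lambda\ge132/n$,*
$$
\mathbb E\,\mathcal E(\hat f_\lambda)\le2A(\lambda)+\frac{120\,N_H(\lambda)}{n}.
$$

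Under (A2) with $\beta+p\ge1$, the choice $\lambda=132\,n^{-1/(\beta+p)}$ therefore gives the minimax rate even if $f^\star$ is unbounded. The proof is a leave-one-out argument in the tradition of Zhang (2003) and Mourtada and Rosasco (2022).

### 4.2 Clipping

It remains to show that the restriction to proper estimators in Theorem 3(ii) matters. Let $\Gamma(\lambda)=\ln\det(I+\Sigma/\lambda)$.

**Proposition 3.** *Suppose that $|f^\star|\le B$, and let $\bar f_\lambda=\max(-B,\min(B,\hat f_\lambda))$. For every $\lambda>0$,*
$$
\mathbb E\,\mathcal E(\bar f_\lambda)\le\frac{2A(\lambda)+3\Gamma(\lambda)/n}{\sigma'(B)}.
$$
*Under (A2), the choice $\lambda=n^{-1/(\beta+p)}$ gives $\mathbb E\,\mathcal E(\bar f_\lambda)=\mathcal O(n^{-\beta/(\beta+p)})$ for all $\beta$, $p$ and $\alpha$.*

This follows from known tools: the information inequality of Zhang (2006), applied with Gaussian distributions as in Kakade and Ng (2004). Combined with Theorem 3, it shows that clipping improves on every proper estimator by a power of $n$ exactly when $\beta+p<\alpha$.

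## 5 Discussion

We have found the rates of $\ell_2$ regularization and early stopping for Lipschitz losses in the non-attainable case. These methods are minimax optimal when $\beta+p>\alpha$. For all parameter values they are optimal among proper methods, up to a factor $\ln n$ when $\beta+p\le\alpha<1$.

Several questions remain. We do not know whether this logarithm can be removed. The tuning in Theorem 2 uses the exponents in (A2), and we have not analyzed a data-driven choice. Vector-valued losses, and self-concordant losses that are not Lipschitz, are not covered. Finally, Theorem 3 takes the worst case over the distribution of $X$, and particular designs may allow faster rates.

## Appendix A. Proofs of main results

Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We use two standard facts. Let $\varepsilon_i$ be independent random signs, and let $\mathcal R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_i\varepsilon_ig(X_i,Y_i)$.

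First, suppose that $|g|\le M$ and $Pg^2\le v$ for all $g\in\mathcal G$. Then, with probability at least $1-e^{-t}$,
$$
\sup_{g\in\mathcal G}(P-P_n)g\le4\mathcal R(\mathcal G)+\sqrt{\frac{2vt}{n}}+\frac{8Mt}{3n} \tag{7}
$$
(Bartlett et al., 2005, Theorem 2.1). Second, applying a $1$-Lipschitz map to the $i$th function value, for each $i$, does not increase $\mathcal R$. This is the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). All suprema below reduce to countable ones by separability.

**Proof of Proposition 1.** Fix $x$ and let $r(u)=\mathbb E[\ell(Y,f^\star(x)+u)-\ell(Y,f^\star(x))\mid X=x]$. This function is convex, with $r(0)=r'(0)=0$. If $r(u)\ge\kappa u^2$ on $[-1,1]$, then convexity gives $r(u)\ge\kappa|u|$ outside this interval, and (A1) follows.

In the first two cases, $r''\ge2\kappa$ on $[-1,1]$ and $r''\le1$ everywhere. In the third, $r'(u)=\mathbb P(Y\le f^\star(x)+u\mid X=x)-q$. Thus $|r'(u)|\ge c\min(|u|,h)\ge ch|u|$ on $[-1,1]$, and the upper bound on the density gives $|r'(u)|\le2Q|u|$. Integrating proves both claims. ∎

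**Proof of Proposition 2.** Each update satisfies, for all $f\in\mathcal H$,
$$
2\gamma_j\left[L_n(f_j)-L_n(f)\right]\le\|f_{j-1}-f\|^2-\|f_j-f\|^2. \tag{8}
$$
For (i), this follows from strong convexity of the proximal objective. For (ii), smoothness and convexity give
$$
L_n(f_j)-L_n(f)\le\gamma_j^{-1}\langle f_{j-1}-f_j,f_j-f\rangle+\tfrac12\|f_j-f_{j-1}\|^2.
$$
Expanding the inner product and using $\gamma_j\le1$ yields (8). Taking $f=f_{j-1}$ in (8) shows that $L_n(f_j)$ is nonincreasing. Summing (8) over $j$ then gives (3). ∎

The proof of Theorem 1 rests on the following lemma. Part (ii) adapts a projection argument that Cohen and Peng (2015) used for $\ell_1$ row sampling. Part (iii) avoids the resulting logarithm by following the solution of an auxiliary $\ell_2$-regularized problem as the observations are added one at a time.

**Lemma 1.** *Let $a>0$ and $b\ge0$. Write $N=N(\tau)$ and $K=N_\infty(\tau)$, and define*
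$$
\mathcal B=\{u\in\mathcal H:\ P\phi(u)\le a,\ \tau\|u\|^2\le b\},\qquad M=Ka+\sqrt{K(a+b)}.
$$

*(i) Every $u\in\mathcal B$ satisfies $\|u\|_\infty\le M$ and $\|u\|_2^2\le a(1+M)$.*

*(ii) If $q\ge2$ and $qK\le n$, then*
$$
\mathcal R(\mathcal B)\le\sqrt{\frac{(a+b)N}{n}}+Ca\left(\frac Ma\right)^{1/q}\sqrt{\frac{qK}{n}}.
$$

*(iii) If $n\tau\ge1$, then*
$$
\mathcal R(\mathcal B)\le C\sqrt{\frac{(a+b)N}{n}}+\frac{a}{\sqrt{n\tau}}.
$$

**Proof of Lemma 1.** For (i), let $m=\|u\|_\infty$. Since $u^2\le(1+m)\phi(u)$, we have $\|u\|_2^2\le a(1+m)$. The Cauchy–Schwarz inequality gives
$$
m^2\le K\langle u,(\Sigma+\tau)u\rangle\le K(a+am+b).
$$
Solving this quadratic inequality gives $m\le M$.

For the other parts, put $\xi=n^{-1}\sum_i\varepsilon_ik_{X_i}$, so that $\mathcal R(\mathcal B)=\mathbb E\sup_{u\in\mathcal B}\langle\xi,u\rangle$. Suppose that $h\in L^2(P_X)$ and $v\in\mathcal H$ satisfy
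$$
\xi=\int h(x)k_x\,P_X(dx)+\tau v. \tag{9}
$$
Then $\langle\xi,u\rangle=P(hu)+\tau\langle v,u\rangle$. Split $u\in\mathcal B$ into $u_1=u\mathbf 1\{|u|\le1\}$ and $u_2=u\mathbf 1\{|u|>1\}$. These satisfy $\|u_1\|_2^2\le a$ and $\|u_2\|_1\le a$. By the Cauchy–Schwarz inequality,
$$
\langle\xi,u\rangle\le\sqrt{a+b}\left(\|h\|_2^2+\tau\|v\|^2\right)^{1/2}+P|hu_2|. \tag{10}
$$
We now give two choices of $(h,v)$.

To prove (ii), take $h=v=(\Sigma+\tau)^{-1}\xi$. Then (9) holds, and
$$
\mathbb E\left[\|h\|_2^2+\tau\|v\|^2\right]=\mathbb E\langle\xi,(\Sigma+\tau)^{-1}\xi\rangle=N/n.
$$
By Hölder's inequality and (i),
$$
P|hu_2|\le\|h\|_q\,\|u_2\|_1^{1-1/q}\,\|u_2\|_\infty^{1/q}\le a(M/a)^{1/q}\|h\|_q.
$$
For almost every fixed $x$, the value $h(x)$ is the average of the independent centered variables $\varepsilon_i\langle k_x,(\Sigma+\tau)^{-1}k_{X_i}\rangle$. Each is bounded by $K$ and has variance
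$$
\langle k_x,(\Sigma+\tau)^{-1}\Sigma(\Sigma+\tau)^{-1}k_x\rangle\le K.
$$
Bernstein's inequality and $qK\le n$ give $(\mathbb E|h(x)|^q)^{1/q}\le C\sqrt{qK/n}$. By Jensen's inequality and Fubini's theorem, $\mathbb E\|h\|_q$ obeys the same bound. Taking the supremum over $u$ and then the expectation in (10) proves (ii).

To prove (iii), define
$$
U(w)=P\ln\cosh w+\frac\tau2\|w\|^2,\qquad G(z)=\max_{w\in\mathcal H}\{\langle z,w\rangle-U(w)\},
$$
and let $w_z$ be the maximizer. It is characterized by
$$
z=\int\tanh(w_z(x))\,k_x\,P_X(dx)+\tau w_z. \tag{11}
$$
The function $U$ is $\tau$-strongly convex and twice continuously differentiable. Hence $\nabla G(z)=w_z$ is $(1/\tau)$-Lipschitz, and
$$
\nabla^2G(z)=(S_z+\tau)^{-1},\qquad S_z=P\left[(1-\tanh^2w_z(X))\,k_X\otimes k_X\right].
$$

We need three properties of $G$. First, $\ln\cosh s\le s^2/2$, so the convex conjugate of $\ln\cosh$ is at least $s^2/2$. Evaluating it at $\tanh s$ gives $s\tanh s-\ln\cosh s\ge\frac12\tanh^2s$. Substituting (11) into the definition of $G$, we obtain
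$$
P\tanh^2w_z+\tau\|w_z\|^2\le2G(z). \tag{12}
$$
Second, $0\preceq S_z\preceq\Sigma$ and $\operatorname{tr}(\Sigma-S_z)\le P\tanh^2w_z$. Therefore
$$
\operatorname{tr}\left[\Sigma\,\nabla^2G(z)\right]\le\operatorname{tr}\left[S_z(S_z+\tau)^{-1}\right]+\frac{\operatorname{tr}(\Sigma-S_z)}{\tau}\le N+\frac{2G(z)}\tau. \tag{13}
$$
Third, let $\|\Delta\|\le\tau$ and $0\le s\le1$. Then $|w_{z+s\Delta}-w_z|\le1$ pointwise. The logarithm of $1-\tanh^2$ is $2$-Lipschitz, so $S_{z+s\Delta}\succeq e^{-2}S_z$. Taylor's formula gives
$$
G(z+\Delta)\le G(z)+\langle w_z,\Delta\rangle+\frac{e^2}2\langle\Delta,\nabla^2G(z)\Delta\rangle. \tag{14}
$$

Now let $z_0=0$ and $z_i=z_{i-1}+\sqrt{\tau/n}\,\varepsilon_ik_{X_i}$. The increments are independent and centered, with covariance $(\tau/n)\Sigma$. Their norm is at most $\tau$ because $n\tau\ge1$. By (13) and (14),
$$
\mathbb E\left[2G(z_i)+\tau N\right]\le\left(1+\frac{e^2}n\right)\mathbb E\left[2G(z_{i-1})+\tau N\right].
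$$
Since $G(0)=0$, it follows that $2\,\mathbb EG(z_n)\le\exp(e^2)\,\tau N$.

Finally, $z_n=\sqrt{n\tau}\,\xi$. By (11), the pair
$$
h=\frac{\tanh w_{z_n}}{\sqrt{n\tau}},\qquad v=\frac{w_{z_n}}{\sqrt{n\tau}}
$$
satisfies (9). We have $|h|\le1/\sqrt{n\tau}$, and (12) gives $\mathbb E[\|h\|_2^2+\tau\|v\|^2]\le\exp(e^2)N/n$. Substituting these bounds into (10) proves (iii). ∎

**Proof of Theorem 1.** Let $f_\lambda$ attain $A(\lambda)$, let $r$ be the right-hand side of (5), and put $\rho=\max(1,\tau/\lambda)$. Note that $r>2A(\lambda)$. We use the notation of Lemma 1 with $a=3r/\kappa$ and $b=\rho r$. Define
$$
g_u(x,y)=\ell(y,f_\lambda(x)+u(x))-\ell(y,f_\lambda(x)),\qquad Z=\sup_{u\in\mathcal B}(P-P_n)g_u.
$$

We first show that (5) holds on the event $Z\le r/2$. The function $V(f)=\mathcal E(f)+\lambda\|f-f_\lambda\|^2$ is continuous, and $V(f_\lambda)\le A(\lambda)<r/2$. Suppose that a $\lambda$-regularized $\hat f$ has $V(\hat f)>r$. Then some point $f=f_\lambda+u$ on the segment from $f_\lambda$ to $\hat f$ has $V(f)=r$.

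The function $\sqrt\phi$ is even, and it is increasing and concave on $[0,\infty)$, so it is subadditive. By (A1),
$$
P\phi(u)\le2P\phi(f-f^\star)+2P\phi(f_\lambda-f^\star)\le3r/\kappa.
$$
Also $\tau\|u\|^2\le\rho\lambda\|u\|^2\le\rho r$. Hence $u\in\mathcal B$.

The inequality $P_ng_u+\lambda\|u\|^2\le\lambda\|f_\lambda\|^2$ holds at $u=0$, and by (3) it holds at $u=\hat f-f_\lambda$. Its left side is convex, so it holds at our $u$. Consequently,
$$
r=\mathcal E(f_\lambda)+Pg_u+\lambda\|u\|^2\le A(\lambda)+Z<r,
$$
which is a contradiction. Thus $\mathcal E(\hat f)\le V(\hat f)\le r$.

We next bound $Z$. Take $C_0\ge4$ and set
$$
\omega^2=\frac1n\min\left\{(t+\ln n)K,\ \frac t\tau\right\},\qquad\zeta^2=\frac{(a+b)(N+t)}{n}.
$$
Condition (4) gives $\omega\le\kappa/\sqrt{C_0}\le1$. Since $a+b\le4\rho r/\kappa$, the definition of $r$ gives $\zeta\le2r/\sqrt{C_0}\le a$. Moreover, $K\le1/\tau$ implies $Kt/n\le\omega^2$. Therefore
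$$
\frac{Mt}n\le\omega^2a+\omega\zeta,\qquad\sqrt{\frac{a(1+M)t}{n}}\le\zeta+\sqrt{\omega^2a^2+\omega a\zeta}\le2(\zeta+\omega a). \tag{15}
$$
In particular, $M/a\le2n$.

If the first term attains the minimum in $\omega^2$, apply Lemma 1(ii) with $q=t+\ln n$, for which $(M/a)^{1/q}\le e$. Otherwise apply Lemma 1(iii). In both cases $\mathcal R(\mathcal B)\le C(\zeta+\omega a)$.

By contraction, the same bound holds for the class $\{g_u:u\in\mathcal B\}$. Since $|g_u|\le|u|$, combining (7), Lemma 1(i) and (15) shows that, with probability at least $1-e^{-t}$,
$$
Z\le C(\zeta+\omega a)\le\frac{5Cr}{\sqrt{C_0}}.
$$
This is at most $r/2$ for a large enough absolute constant $C_0$.

In the finite-dimensional case with $\lambda=\tau=0$, Assumption (A1) makes $\mathcal E$ coercive, so a minimizer $f_0$ exists. Parts (i) and (ii) of Lemma 1 only need $\Sigma+\tau$ to be invertible, and the argument is unchanged. ∎

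**Proof of Theorem 2.** Constants here may depend on the listed parameters. Diagonalizing $T$ gives
$$
A(\lambda)\le Q\inf_{f\in\mathcal H}\left\{\|f-f^\star\|_2^2+\lambda\|f\|^2\right\}=Q\lambda\langle f^\star,(T+\lambda)^{-1}f^\star\rangle_{L^2}\le Q^2\lambda^\beta, \tag{16}
$$
because $\lambda s^\beta/(s+\lambda)\le\lambda^\beta$ for $s\ge0$.

If $\beta+p>\alpha$, take $\tau=\lambda=n^{-1/(\beta+p)}$. Then $N_\infty(\tau)\le Qn^{\alpha/(\beta+p)}$, so (4) holds for large $n$. Both terms of (5) are $\mathcal O(n^{-\theta})$.

If $\beta+p\le\alpha$, take
$$
\tau=\left(\frac{2C_0Qt\Lambda_n}{\kappa^2n}\right)^{1/\alpha},
$$
which is at most $1$ for large $n$. Condition (4) holds through its second term if $\alpha=1$, and through its first term if $\alpha<1$. By (5) and (16),
$$
\mathcal E(\hat f)\le C\left(\lambda^\beta+\frac{\tau^{-p}}n+\frac{\tau^{1-p}}{n\lambda}\right).
$$
The first term equals $\Lambda_nn^{-\theta}$. The second is $\mathcal O(n^{-(\alpha-p)/\alpha})$, and $(\alpha-p)/\alpha\ge\theta$ because $\beta\le\alpha-p$. For the third, the identity $(1+\alpha-p)/\alpha=\theta+\theta/\beta$ gives
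$$
\frac{\tau^{1-p}}{n\lambda}\le Cn^{-\theta}\Lambda_n^{(1-p)/\alpha-1/\beta}\le Cn^{-\theta},
$$
where the last step uses $\beta<\alpha$. ∎

**Proof of Theorem 3.** Identify $\mathcal H$ with $\ell_2$, and let $e_1,e_1',e_2,e_2',\dots$ be orthonormal. In both constructions, $Y$ given $X=x$ has distribution $\mu_{f^\star(x)}$. By (A3), every function $f$ then satisfies
$$
\kappa P\phi(f-f^\star)\le\mathcal E(f)\le\|f-f^\star\|_2^2.
$$
The distributions are indexed by $s\in\{-1,1\}^J$. It suffices to prove the probability bounds for a uniformly random $s$.

For (i), let $\nu=n^{-1/(\beta+p)}$, $J=\lfloor\nu^{-p}\rfloor$ and $h=(\nu^\beta/8)^{1/2}$. Let $X$ be uniform on the points $x_j=\sqrt{J\nu}\,e_j$, $j\le J$, and set $f^\star(x_j)=s_jh$. These points lie in the unit ball, and $T=\nu I$. Hence $\|T^{-\beta/2}f^\star\|_2\le1$, and
$$
N(\lambda)=N_\infty(\lambda)=\frac{J\nu}{\nu+\lambda}\le J(\nu/\lambda)^p\le\lambda^{-p}.
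$$
So each distribution belongs to $\mathcal P$.

Two sign vectors that differ in one coordinate give sample distributions with Kullback–Leibler divergence at most $2nh^2/J\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\mathbb P(s_j\hat f(x_j)\le0)\ge1/4$ for each $j$. The number $W$ of such indices has $\mathbb EW\ge J/4$ and $W\le J$, so $\mathbb P(W\ge J/8)\ge1/8$. On this event $\mathcal E(\hat f)\ge\kappa h^2/8$, which proves (i).

For (ii), set
$$
\tau=n^{-1/\alpha},\quad R=(n\tau^{\beta+p})^{1/(1+\beta)},\quad m=\frac Rn,\quad\nu=\frac\tau R,\quad J=\left\lfloor\frac{\tau^{-p}}4\right\rfloor.
$$
Then $n\tau\le1$, $R\ge1$, and
$$
\tau^{-p}m=\nu^\beta=n^{-\theta}. \tag{17}
$$
For each $j\le J$, give probability $m$ to $x_j$ and probability $1/n$ to $x_j'$, where
$$
x_j=\frac{\sqrt{n\tau}}R\,e_j,\qquad x_j'=\sqrt{\frac{n\tau}2}\,(e_j+s_je_j').
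$$
These points lie in the unit ball, and their total probability is at most $2Jm\le1$. Put the remaining probability at the origin. Let
$$
f^\star=\frac R{\sqrt{n\tau}}\sum_{j=1}^J(e_j-s_je_j'),
$$
so that $f^\star(x_j)=1$ and $f^\star(x_j')=f^\star(0)=0$.

We verify (A2). The operator $\Sigma$ is a direct sum of $J$ blocks, each of rank at most $2$ and trace $\nu+\tau\le2\tau$. Hence
$$
N(\lambda)\le2J\min(1,\tau/\lambda)\le2J(\tau/\lambda)^p\le\lambda^{-p}.
$$
An atom $x$ of probability $\pi$ satisfies $\Sigma\succeq\pi\,x\otimes x$, so its leverage is at most $\min(1/\pi,\|x\|^2/\lambda)$. Hence
$$
N_\infty(\lambda)\le n\min(1,\tau/\lambda)\le n(\tau/\lambda)^\alpha=\lambda^{-\alpha}.
$$
Finally, $\|f^\star\|_2^2=Jm$ and $\|T^{-1/2}f^\star\|_2^2\le\|f^\star\|^2=2Jm/\nu$, with inverses taken on the range of $T$. Hölder's inequality in the eigenbasis of $T$ and (17) give
$$
\|T^{-\beta/2}f^\star\|_2^2\le(Jm)^{1-\beta}(2Jm/\nu)^\beta\le2Jm\nu^{-\beta}\le1.
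$$

Call $j$ *bad* if $x_j$ and $x_j'$ together contribute at least $m/8$ to $P\phi(\hat f-f^\star)$. We can generate the sample by first drawing the indices of the atoms and the labels, whose joint distribution does not depend on $s$. With probability $(1-1/n)^n\ge1/4$, the atom $x_j'$ is not drawn. Conditionally on this event, $\hat f$ is independent of $s_j$.

Let $z=\hat f(x_j)$. If $z\le1/2$, then $x_j$ contributes at least $m/4$, so $j$ is bad. Suppose that $z>1/2$. Since $\hat f\in\mathcal H$,
$$
\hat f(x_j')=\frac{Rz}{\sqrt2}+s_j\sqrt{\frac{n\tau}2}\,\langle\hat f,e_j'\rangle.
$$
For at least one value of $s_j$, this is at least $R/\sqrt8$. The atom $x_j'$ then contributes at least $\phi(R/\sqrt8)/n\ge R/(8n)=m/8$.

Each $j$ is therefore bad with probability at least $1/8$. As in part (i), at least $J/16$ indices are bad with probability at least $1/16$. On this event $\mathcal E(\hat f)\ge\kappa Jm/128$. For large $n$ we have $J\ge\tau^{-p}/8$, and (17) proves (ii). ∎

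The last two proofs use some elementary inequalities. For $\eta\in[0,1]$ and $q\in(0,1)$, let $D$ be the Kullback–Leibler divergence between the Bernoulli distributions with means $\eta$ and $q$. Put $v(q)=q(1-q)$ and $d^2=(\sqrt\eta-\sqrt q)^2+(\sqrt{1-\eta}-\sqrt{1-q})^2$. The usual comparisons between total variation, Hellinger, Kullback–Leibler and $\chi^2$ divergences read
$$
(\eta-q)^2\le d^2\le D\le\frac{(\eta-q)^2}{v(q)}. \tag{18}
$$
Since $|\sqrt{v(\eta)}-\sqrt{v(q)}|\le\sqrt2\,d$, we also have
$$
v(\eta)\le2v(q)+4D,\qquad v(q)\le2v(\eta)+4D. \tag{19}
$$

**Proof of Theorem 4.** Draw $n+1$ observations, and write $k_j=k_{X_j}$, $\eta_j=\eta(X_j)$ and $\ell_j(f)=\ell(Y_j,f(X_j))$. Let $\tilde f$ minimize
$$
F(f)=\sum_{j=1}^{n+1}\ell_j(f)+n\lambda\|f\|^2,
$$
and let $f_i$ minimize $F-\ell_i$. Each $f_i$ has the distribution of $\hat f_\lambda$ and is independent of $(X_i,Y_i)$. Put $q_i=\sigma(f_i(X_i))$, and let $D_i$ be the divergence between $\eta_i$ and $q_i$. Then $\mathbb ED_i=\bar{\mathcal E}$, where $\bar{\mathcal E}=\mathbb E\,\mathcal E(\hat f_\lambda)$. This is finite because $\|\hat f_\lambda\|\le1/(2\lambda)$.

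We have $\nabla F(f_i)=(q_i-Y_i)k_i$, so strong convexity gives $\|f_i-\tilde f\|\le1/(2n\lambda)$. Any two functions in the convex hull of $\tilde f,f_1,\dots,f_{n+1}$ thus differ by at most $1$ pointwise. Since $\ln\sigma'$ is $1$-Lipschitz, their curvatures $\sigma'(f(X_j))$ differ by a factor of at most $e$. Define
$$
S_i=\sum_{j\ne i}\sigma'(f_i(X_j))\,k_j\otimes k_j+2n\lambda I,\qquad b_i=\langle k_i,S_i^{-1}k_i\rangle\le\frac1{2n\lambda}.
$$
The average Hessian $\bar S_i$ of $F$ between $\tilde f$ and $f_i$ satisfies $\bar S_i\succeq e^{-1}S_i$ and $\bar S_i(f_i-\tilde f)=(q_i-Y_i)k_i$. By convexity,
$$
\ell_i(f_i)-\ell_i(\tilde f)\le(q_i-Y_i)\langle k_i,f_i-\tilde f\rangle\le e\,(q_i-Y_i)^2\,b_i.
$$
Neither $q_i$ nor $b_i$ depends on $Y_i$. Given all other variables, $(q_i-Y_i)^2$ has mean $v(\eta_i)+(q_i-\eta_i)^2$, which is at most $2v(q_i)+5D_i$ by (18) and (19). Hence
$$
\mathbb E\left[\ell_i(f_i)-\ell_i(\tilde f)\right]\le2e\,\mathbb E[v(q_i)b_i]+\frac{5e}{2n\lambda}\bar{\mathcal E}. \tag{20}
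$$

Let $W=\sum_{j=1}^{n+1}v(q_j)k_j\otimes k_j$. The curvature comparison and $n\lambda\ge1$ give $S_i\succeq e^{-1}(W+n\lambda I)$. Therefore
$$
\sum_iv(q_i)b_i\le e\,\Psi(W),\qquad\text{where }\Psi(W)=\operatorname{tr}\left[W(W+n\lambda)^{-1}\right].
$$
On positive trace-class operators, $\Psi$ is increasing and concave, and $\Psi(W_1+W_2)\le\Psi(W_1)+\operatorname{tr}(W_2)/(n\lambda)$. By (19),
$$
W\preceq2\sum_jv(\eta_j)\,k_j\otimes k_j+4\sum_jD_j\,k_j\otimes k_j.
$$
Jensen's inequality now gives
$$
\mathbb E\Psi(W)\le\Psi(2(n+1)H)+\frac{4(n+1)\bar{\mathcal E}}{n\lambda}\le4N_H(\lambda)+\frac{4(n+1)\bar{\mathcal E}}{n\lambda}.
$$

Comparing $F(\tilde f)$ with $F(f)$ for fixed $f\in\mathcal H$ shows that $(n+1)^{-1}\sum_i\mathbb E\ell_i(\tilde f)$ exceeds the Bayes risk by at most $A(\lambda)$. Averaging (20) over $i$, we conclude that
$$
\bar{\mathcal E}\le A(\lambda)+\frac{8e^2N_H(\lambda)}n+\frac{8e^2+5e/2}{n\lambda}\,\bar{\mathcal E}.
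$$
The result follows from $8e^2\le60$, $8e^2+5e/2\le66$ and $n\lambda\ge132$. ∎

**Proof of Proposition 3.** Let $(e_j)$ be an orthonormal basis of $\mathcal H$ with $\Sigma e_j=s_je_j$. On the space of real sequences, consider the product Gaussian measures
$$
\pi=\bigotimes_j\mathcal N\left(0,\frac1{n\lambda}\right),\qquad\hat\pi=\bigotimes_j\mathcal N\left(\langle\hat f_\lambda,e_j\rangle,\frac1{n(\lambda+s_j)}\right).
$$
They satisfy $2\,\mathrm{KL}(\hat\pi,\pi)\le n\lambda\|\hat f_\lambda\|^2+\Gamma(\lambda)$. Set $f_\vartheta(x)=\sum_j\vartheta_je_j(x)$ where the series converges, and $f_\vartheta(x)=0$ elsewhere. For each $x$, it converges almost surely under both measures. Under $\hat\pi$, the value $f_\vartheta(x)$ is normal with mean $\hat f_\lambda(x)$ and variance $\langle k_x,(\Sigma+\lambda)^{-1}k_x\rangle/n$.

For a fixed measurable $f$, use (18) with $q=\sigma(f(X))$ to obtain
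$$
\mathbb E\exp\left\{-\tfrac12\left[\ell(Y,f(X))-\ell(Y,f^\star(X))\right]\right\}=1-\tfrac12Pd^2\le\exp\left\{-\tfrac12\|\sigma(f)-\eta\|_2^2\right\}.
$$
Thus $\mathbb E\int e^{\Xi}d\pi\le1$, where
$$
\Xi(\vartheta)=\frac n2\left[\|\sigma(f_\vartheta)-\eta\|_2^2-L_n(f_\vartheta)+L_n(f^\star)\right].
$$
The Donsker–Varadhan inequality states that $\int\Xi\,d\hat\pi\le\mathrm{KL}(\hat\pi,\pi)+\ln\int e^\Xi d\pi$. Taking expectations and using Jensen's inequality,
$$
\begin{aligned}
\mathbb E\int\|\sigma(f_\vartheta)-\eta\|_2^2\,d\hat\pi
&\le\mathbb E\left[\int L_n(f_\vartheta)\,d\hat\pi-L_n(f^\star)+\lambda\|\hat f_\lambda\|^2\right]+\frac{\Gamma(\lambda)}n\\
&\le A(\lambda)+\frac{N(\lambda)}{8n}+\frac{\Gamma(\lambda)}n.
\end{aligned}
$$
The second line uses $\ell''\le1/4$ and the optimality of $\hat f_\lambda$. Since $\sigma$ is $\frac14$-Lipschitz,
$$
\int\|\sigma(f_\vartheta)-\sigma(\hat f_\lambda)\|_2^2\,d\hat\pi\le\frac{N(\lambda)}{16n}.
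$$
Combining these bounds with $N(\lambda)\le\Gamma(\lambda)$ gives
$$
\mathbb E\|\sigma(\hat f_\lambda)-\eta\|_2^2\le2A(\lambda)+\frac{3\Gamma(\lambda)}n.
$$
Clipping does not increase $|\sigma(\hat f_\lambda)-\eta|$, and $v(\sigma(\bar f_\lambda))\ge\sigma'(B)$. The last inequality in (18) therefore proves the first claim. The rate follows from (16) and
$$
\Gamma(\lambda)=\int_\lambda^\infty\frac{N(s)}s\,ds\le\frac Qp\lambda^{-p}+1\quad\text{for }\lambda\le1.\qquad∎
$$
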